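\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\GF}{\textbf{GF}}
\newcommand{\DS}{\textbf{DS}}
\newcommand{\GFDS}{\textbf{GF+DS}}
\newcommand{\Points}{\mathcal{C}}

\title{Doubly Constrained Fair $k$-Center with Two Protected Attributes\\ Has Approximation Threshold 4}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly constrained fair clustering asks for Group Fairness (\GF{}) inside every cluster together with Diversity in Center Selection (\DS{}). For the $k$-center objective, each constraint alone has a 3-approximation once a small additive violation of \GF{} is tolerated. For the two together, Dickerson, Esmaeili, Morgenstern and Zhang obtained the factor 8, and Funk, Hennes, Hillebrand and Sturm reduced it to 4. The best known lower bound was the factor 3 inherited from \DS{}. We prove that when clusters must be fair with respect to two protected attributes, every factor below 4 is NP-hard, and we extend the 4-approximation to match. The combination is therefore strictly harder than either constraint. The lower bound needs only a constant number of equally large groups. It persists if the algorithm may exceed every center quota by a prescribed constant factor and violate \GF{} by $\Omega(n/k)$. For a single attribute with two colors, we prove the same bound for algorithms that keep the centers of a \DS{} subroutine which ignores redundant duplicate points.
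\end{abstract}

\section{Introduction}

A clustering of people determines both who is grouped together and who represents each group. Demographic fairness has been studied for both decisions. Group Fairness (\GF{}) \cite{chierichetti,bera,bercea} bounds the share of every demographic group in every cluster. Diversity in Center Selection (\DS{}) \cite{kleindessner,jones,nguyen} bounds the number of centers drawn from every group.

Dickerson et al.\ \cite{dickerson} proposed imposing the two at once (\GFDS{}). They converted any $\alpha_{\DS}$-approximation for \DS{} into a $2(1+\alpha_{\DS})$-approximation for \GFDS{} with a small additive violation of \GF{}. Funk et al.\ \cite{funk} removed the leading factor 2. The best possible value of $\alpha_{\DS}$ is 3 \cite{chuzhoy,thejaswi26}, so the resulting guarantee is 4, one more than the guarantee for either constraint alone.

The extra unit could be an artifact of treating the constraints in sequence. Indeed, the centers of an \emph{optimal} \DS{} solution always give a 2-approximation for \GFDS{}, so any obstruction at 4 has to be computational. We therefore ask: \emph{can satisfying two fairness constraints together be harder to approximate than satisfying either of them?}

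\paragraph{Our Contributions:} We show that it can, as soon as \GF{} concerns two protected attributes, such as age bracket and ethnicity. This is the overlapping-groups model of Bera et al.\ \cite{bera} with the smallest possible overlap. We prove that \GFDS{} is then NP-hard to approximate within any factor below 4 (Theorem~\ref{thm:main}). The hard instances have a constant number of groups, and all their bounds are set from the population proportions. Hardness survives a constant-factor increase of the center quotas together with an additive \GF{} violation of $\Omega(n/k)$. We also extend the 4-approximation to several attributes (Theorem~\ref{thm:alg}), so the threshold is exactly 4.

The papers \cite{dickerson,funk} work with one attribute. For that case our result is narrower. Already with two colors, the factor 4 cannot be improved by keeping the centers of a \DS{} subroutine that ignores redundant duplicates, whichever such subroutine and whichever assignment step are used (Theorem~\ref{thm:blind}). We do not determine the threshold for unrestricted algorithms with one attribute; it remains between 3 and 4. All proofs are in the appendices.

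\section{Related Work}

\paragraph{Algorithms for \GF{} and \DS{}.}
Chierichetti et al.\ \cite{chierichetti} introduced balanced clusters for two groups. Bercea et al.\ \cite{bercea} gave a 3-approximation with constant additive violation for any number of disjoint groups. Bera et al.\ \cite{bera} allowed each point to lie in $\Delta$ groups, at violation $4\Delta+3$, and Harb and Lam \cite{harb} reached the factor 3 in that model. Kleindessner et al.\ \cite{kleindessner} introduced \DS{}. Jones et al.\ \cite{jones} gave a 3-approximation for exact quotas, and Nguyen et al.\ \cite{nguyen} gave one for ranges. The works closest to ours are the 8-approximation of \cite{dickerson} and the 4-approximation of \cite{funk} for \GFDS{}.

\paragraph{Lower bounds.}
Chuzhoy et al.\ \cite{chuzhoy} stacked hard covering instances in layers to prove that $k$-center with costs has no approximation below 3. Thejaswi \cite{thejaswi26} derived the same bound for \DS{} with positive quotas. It passes to \GFDS{} by making \GF{} vacuous, and we know of no larger bound against algorithms that may violate \GF{} additively. Overlapping groups are known to cause strong inapproximability in related problems, where merely meeting the constraints exactly encodes a hard problem \cite{thejaswi21,bandyapadhyay}. That effect plays no role here, since our problem has a 4-approximation.

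We borrow the layering idea from \cite{chuzhoy}. Each layer is a standard long-code hypergraph in the style of Dinur et al.\ \cite{dinur}. The new ingredient is a last layer whose covering requirements are enforced by cluster proportions, with no point to be covered.

\section{Preliminaries and Symbols}

An instance has a set $\Points$ of $n$ points, a metric $d$ and an integer $k$. As in \cite{dickerson}, points may coincide. A solution is a set of centers $S\subseteq\Points$ with an assignment $\phi:\Points\to S$. Its clusters are $C_i=\phi^{-1}(i)$ and its cost is $\max_j d(j,\phi(j))$.

There are $\Delta$ \emph{attributes}, each of which gives every point one color. A \emph{group} is a color class of one attribute. We write $\Points^h$ for group $h$ and put $C_i^h=C_i\cap\Points^h$.

\paragraph{Group Fairness \cite{bera,bercea}:} Each group has bounds $0<\beta_h\le\alpha_h\le1$. A solution satisfies \GF{} with additive violation $\rho$ if, for all clusters and groups,
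\[
\beta_h|C_i|-\rho\;\le\;|C_i^h|\;\le\;\alpha_h|C_i|+\rho .
\]

\paragraph{Diverse Center Selection \cite{kleindessner,nguyen}:} A solution satisfies \DS{} if $|S|\le k$ and $k_h^l\le|S\cap\Points^h|\le k_h^u$ for each group $h$ of the first attribute. Following \cite{dickerson}, every center must be \emph{active}, meaning that its cluster is non-empty.

\medskip
Let $R^*$ be the least cost of a solution that satisfies \DS{} and satisfies \GF{} with no violation. Approximation factors for \GFDS{} are measured against $R^*$. The problem of \cite{dickerson} is the case $\Delta=1$.

\paragraph{Why Two Attributes?} Data usually records more than one protected attribute, and the \GF{} algorithms of \cite{bera,harb} were designed for this reason. Moreover, the second attribute leaves the factor 3 intact for each constraint separately. A lower bound above 3 must therefore come from their interaction.

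\section{Hardness of \GFDS{}}

\subsection{Overview}

In our instances, pairs of regions have opposite demographic imbalances. Each pair is joined by several \emph{bridges}. A bridge has one adjacent \emph{port} in each region, so a center on the bridge can merge the points of the two ports into a fair cluster of radius 1. We call the set of bridges joining a pair of regions a \emph{link}. A solution of cost 1 uses one bridge of every link.

At radius 3, a center within distance 2 of a bridge can do the same job. We use three layers of hard covering instances to ensure that many links have no center that close to any of their bridges.

One difficulty remains. The regions of different links overlap, so an imbalance could escape through a neighboring link. The second attribute prevents this. It provides many kinds of imbalance that cannot cancel each other, and we give nearby links different kinds.

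\subsection{The Layered Graph}\label{sec:graph}

Hypergraphs may have repeated edges, which are counted with multiplicity. A \emph{cover} is a vertex set meeting every edge.

\begin{lemma}\label{lem:hyper}
For every $\varepsilon\in(0,1)$ there are an integer $r\ge1$ and a polynomial-time map from 3SAT formulas $\psi$ to hypergraphs $H$ with at least one edge, such that any disjoint union of copies of $H$, with $N$ vertices in total, has the following properties.
(1) Every edge has between $1$ and $r$ vertices, and every vertex lies in at most $r$ edges.
(2) If $\psi$ is satisfiable, there is a cover of size at most $\varepsilon N$.
(3) If $\psi$ is unsatisfiable, every set of at least $\varepsilon N$ vertices contains at least $N$ edges.
\end{lemma}

Fix an integer $\lambda\ge1$, the factor by which quotas may be exceeded. Apply Lemma~\ref{lem:hyper} three times to the same formula $\psi$, with the parameters
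\[
\varepsilon_1=\frac1{8\lambda},\qquad
\varepsilon_2=\frac1{24\lambda r_1},\qquad
\varepsilon_3=\frac1{2\lambda p\,r_1r_2},\quad\text{where } p=4r_2 .
\]
Here application $i$ yields the constant $r_i$ and a hypergraph $H_i$ on $N_i$ vertices. Define further
\[
D=24\lambda r_1r_2r_3,\qquad \Gamma=(2r_3+2)(D+1)^6,\qquad q=2p\Gamma .
\]
The numbers $r_1,r_2,r_3,p,D,\Gamma,q$ depend only on $\lambda$.

\paragraph{Layers:} The edges of each layer serve as the vertices of the next.
\begin{enumerate}
\item Take $24\lambda qN_2N_3$ disjoint copies of $H_1$, with vertex set $X$ and edge set $Y$.
\item Place $|Y|/N_2$ disjoint copies of $H_2$ on the vertex set $Y$. Their edges form the set $V$ of \emph{bridges}.
\item Place $|V|/N_3$ disjoint copies of $H_3$ on the vertex set $V$. Their edges are the \emph{links}.
\end{enumerate}
Both quotients are integers. Put $N=|X|$ and $k=N/(2\lambda)$, which is a multiple of $12q$. By property (1), $|Y|\le r_1N$ and $|V|\le r_1r_2N$, and there are at most $r_1r_2r_3N$ links.

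\paragraph{Nodes and edges:} The graph $G$ is built as follows.
\begin{itemize}
\item Start with the nodes $X$, the nodes $V$, and three copies $y^0,y^+,y^-$ of every $y\in Y$. The copies form the sets $Y^0,Y^+,Y^-$. Join $x$ to $y^0$ when $x\in y$, and join $y^0$ to $v$ when $y\in v$.
\item Split each of $X,Y^+,Y^-$ into $k/12$ blocks of size at most $24\lambda r_1$. For each block, add a \emph{guard} adjacent to its members.
\item For each link $T$, bridge $v\in T$ and sign $s\in\{+,-\}$, add a \emph{port} $(T,v,s)$. Join it to $v$ and to $y^s$ for all $y\in v$.
\item For each link $T$ and sign $s$, add a \emph{depot} $(T,s)$. Join it to $y^s$ for all $y\in\bigcup_{v\in T}v$.
\end{itemize}
See Figure~\ref{fig:graph}. The graph has $O(k)$ nodes and maximum degree at most $D$. The ports and depots of $T$ are its \emph{terminals}.

\begin{figure}[h]
\[
\begin{array}{ccccccccc}
&&&&x&&&&\\
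&&&&|&&&&\\
&&&&y^0&&&&\\
&&&&|&&&&\\
y^+&\text{---}&(T,v,+)&\text{---}&v&\text{---}&(T,v,-)&\text{---}&y^-\\
|&&&&&&&&|\\
(T,+)&&&&&&&&(T,-)
\end{array}
\]
\caption{The edges of $G$ arising from one chain $x\in y\in v\in T$. Guards are omitted.}\label{fig:graph}
\end{figure}

Points will be placed on nodes. The distance between two points is the graph distance between their nodes, truncated at 4. Thus a solution of cost below 4 moves no point farther than graph distance 3.

Imbalances are created by sets of points called \emph{positive} and \emph{negative loads}, whose contents are specified later. To \emph{load} a link $T$ is to put one positive load on each positive port, one negative load on each negative port, $|T|-1$ negative loads on the depot $(T,+)$, and $|T|-1$ positive loads on the depot $(T,-)$. Each side is then left with one unmatched load.

\begin{lemma}\label{lem:yes}
If $\psi$ is satisfiable, there is a set $Z$ of exactly $k$ nodes, at most $k/p$ of them bridges, with the following properties.
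(1) Some map $f$ from the nodes to $Z$ fixes $Z$, moves each node by distance at most 1, and sends at least one non-bridge node to each member of $Z$.
(2) The loads of any loaded link can be split into pairs, each with one positive and one negative load, so that the two loads of a pair are adjacent to a common node of $Z$.
\end{lemma}

\begin{definition}
A node set $Z$ \emph{severs} a link $T$ if no node of $Z$ is within distance 3 of both a positive port of $T$ and a negative port of $T$.
\end{definition}

\begin{lemma}\label{lem:no}
If $\psi$ is unsatisfiable, every set of at most $\lambda k$ nodes that contains at most $\lambda k/p$ bridges severs at least $N$ links.
\end{lemma}

\subsection{Placing the Points}\label{sec:points}

Let $B(T)$ be the set of nodes within graph distance 6 of a terminal of $T$, so that $|B(T)|\le\Gamma$. Distinct links $T,T'$ \emph{conflict} if $T'$ has a terminal in $B(T)$. This relation is symmetric, and each link has fewer than $\Gamma$ conflicts. We greedily give every link a \emph{channel} in $\{1,\dots,\Gamma\}$ so that conflicting links have different channels.

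Both attributes have the colors $1,\dots,q$, and the \emph{type} of a point is its pair of colors. A set of points is \emph{balanced} if it meets all $2q$ groups equally often. We use three kinds of packets, each of $q$ points.
\begin{itemize}
\item A \emph{neutral packet} has one point of each type $(h,h)$.
\item A \emph{positive packet of channel $i$} is a neutral packet in which the points of types $(2i-1,2i-1)$ and $(2i,2i)$ are replaced by two points of type $(2i-1,2i)$.
\item A \emph{negative packet of channel $i$} uses two points of type $(2i,2i-1)$ instead.
\end{itemize}
A neutral packet is balanced, and so is the union of a positive and a negative packet of the same channel.

Let $W$ be a large integer. Put $W$ neutral packets on every non-bridge node. Load every link, where a load consists of $W$ packets of the appropriate sign in the channel of that link. Finally, split one neutral packet for each bridge $v$. Its points with colors $h\le q/p$ go on $v$, and the rest go on one neighbor $y^0$ of $v$. We call the points of the split packets \emph{loose}.

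The whole point set is balanced. Bridges carry only a $1/p$ fraction of the colors, so \DS{} limits the number of centers on bridges.

\begin{theorem}\label{thm:main}
For every integer $\lambda\ge1$ there are an integer $q$ and constants $\delta_0,c>0$ such that the following holds for every fixed rational $\delta\in(0,\delta_0]$ and every fixed $\eta>0$. Consider \GFDS{} instances with $k\le n^\eta$ and two attributes of $q$ colors each, in which
\[
|\Points^h|=\frac nq,\qquad \beta_h=\frac{1-\delta}q,\qquad \alpha_h=\frac{1+\delta}q,\qquad k^l_h=k^u_h=\frac kq .
\]
It is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[] \textbf{Yes:} Some solution of cost at most 1 satisfies \DS{} and satisfies \GF{} with no violation.
\item[] \textbf{No:} Every solution with at most $\lambda k/q$ centers of each color of the first attribute, and with \GF{} violation at most $cn/k$, has cost at least 4.
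\end{itemize}
\end{theorem}

\paragraph{Remark:} In the Yes case, our solution places every center in its own cluster and meets the quota $k/q$ for \emph{both} attributes. The No case uses neither lower quotas nor activeness. The theorem is therefore insensitive to these modeling choices. Coinciding points are not needed either: raising all zero distances between distinct points to 1 preserves both cases. We have not optimized the constants, and $q$ is very large.

\section{A Matching Algorithm for Several Attributes}

The next theorem extends the guarantee of Funk et al.\ \cite{funk} beyond $\Delta=1$. It combines their idea of sharing a fair cluster among the centers it contains with iterative rounding as in \cite{kiraly,bera}. We never relax the cluster-size constraints during rounding, which keeps all centers active.

\begin{theorem}\label{thm:alg}
For $\Delta$ attributes, an $\alpha_{\DS}$-approximation for \DS{} yields a $(1+\alpha_{\DS})$-approximation for \GFDS{} that satisfies \DS{} and has \GF{} violation at most $4\Delta+1$.
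\end{theorem}

\begin{corollary}\label{cor:threshold}
With two attributes and \GF{} violation 9, each of \GF{} and \DS{} has a polynomial-time 3-approximation, and \GFDS{} has a polynomial-time 4-approximation. Unless $\mathrm P=\mathrm{NP}$, no factor below 4 is achievable for \GFDS{}, even with violation $cn/k$ for a constant $c>0$.
\end{corollary}

\section{One Attribute with Two Colors}

We now turn to the exact model of \cite{dickerson}. There are no channels here, so we load only one link and choose it after the centers have been selected. This works against the following class of algorithms.

\begin{definition}
A \emph{center rule} is a deterministic polynomial-time algorithm that selects at most $k$ centers meeting the \DS{} quotas. It is \emph{duplicate-blind} if the locations and colors it selects do not change when we append further copies of a point that already has at least $k$ copies. A copy has the same location and the same color.
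\end{definition}

Such copies are irrelevant to the \DS{} problem. Hence every deterministic \DS{} algorithm becomes duplicate-blind, with the same guarantee, if it first discards all but $k$ copies of each point.

\begin{theorem}\label{thm:blind}
There is a constant $c>0$ such that the following holds unless $\mathrm P=\mathrm{NP}$. For every duplicate-blind center rule there is an instance with one attribute, two colors and $R^*\le1$ on which every assignment to the selected centers has cost at least 4 or \GF{} violation greater than $cn/k$.
\end{theorem}

\paragraph{Remark:} With a duplicate-blind subroutine, this covers the algorithm of \cite{funk} and the \textsc{AssignmentGF} stage of \cite{dickerson}. A better one-attribute algorithm, if one exists, must let the multiplicities of points influence its choice of centers.

\appendix

\section{Background Facts and the Hypergraph Lemma}

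The only hardness result we use is that of bounded-degree Label Cover. It follows by applying parallel repetition \cite{raz} to the gap version of 3SAT-5 \cite{feige}.

\begin{fact}\label{fact:lc}
For every $\gamma>0$ there are finite sets $\Sigma,\Sigma'$, a constant $D_0$ and a polynomial-time reduction with the following properties. It maps a 3SAT formula $\psi$ to a bipartite graph with sides $A,B$ and a map $\pi_{ab}:\Sigma\to\Sigma'$ for each edge $ab$. All degrees are at most $D_0$, and all vertices of $A$ have the same positive degree. A labeling $\sigma$, with values in $\Sigma$ on $A$ and in $\Sigma'$ on $B$, \emph{satisfies} $ab$ if $\pi_{ab}(\sigma_a)=\sigma_b$. If $\psi$ is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most a $\gamma$ fraction of the edges.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
Put $\theta=\varepsilon/2$, $L=\lceil1/\theta\rceil$ and $t=L\ln(2/\theta)$. Apply Fact~\ref{fact:lc} with $\gamma<\theta/(2t^2)$. For $a\in A$ and $\sigma\in\Sigma$ let
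\[
K_a=\{(a,g)\mid g:\Sigma\to\{1,\dots,L\}\},\qquad K_a(\sigma)=\{(a,g)\in K_a\mid g(\sigma)=1\}.
\]
We define a hypergraph $H^0$ on $\bigcup_aK_a$. Consider any $b\in B$ with neighbors $a,a'$, possibly equal. A non-empty subset of $K_a\cup K_{a'}$ is declared an edge if it meets $K_a(\sigma)\cup K_{a'}(\sigma')$ for all $\sigma,\sigma'$ with $\pi_{ab}(\sigma)=\pi_{a'b}(\sigma')$. In particular, each $K_a$ is an edge. Edge sizes and degrees are bounded by an integer $r_0$ depending only on $\varepsilon$.

If a labeling satisfies every edge of the bipartite graph, then $\bigcup_aK_a(\sigma_a)$ is a cover of $H^0$. It contains a fraction $1/L\le\varepsilon$ of the vertices.

\begin{claim}\label{claim:dense}
If $\psi$ is unsatisfiable, every set $I$ containing at least a $\theta$ fraction of the vertices of $H^0$ contains an edge.
\end{claim}
\begin{proof}
Suppose that $I$ contains no edge. Call $a$ \emph{heavy} if $|I\cap K_a|\ge\frac\theta2|K_a|$. At least a $\theta/2$ fraction of $A$ is heavy. For heavy $a$, let $M_a=\{\sigma\mid I\cap K_a(\sigma)=\emptyset\}$. Then $\theta/2\le(1-1/L)^{|M_a|}$, so $|M_a|\le t$.

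Let $a,a'$ be heavy neighbors of $b$. The non-empty set $I\cap(K_a\cup K_{a'})$ is not an edge. Hence there are $\sigma\in M_a$ and $\sigma'\in M_{a'}$ with $\pi_{ab}(\sigma)=\pi_{a'b}(\sigma')$. Taking $a'=a$ shows that $M_a\neq\emptyset$.

Give each heavy $a$ a uniformly random label from $M_a$. For each $b$ with a heavy neighbor, fix one such neighbor $a'$, independently draw a uniform $\sigma'\in M_{a'}$, and label $b$ by $\pi_{a'b}(\sigma')$. Label the other vertices arbitrarily. Every edge at a heavy vertex is satisfied with probability at least $1/t^2$. The degrees in $A$ are equal, so the expected satisfied fraction is at least $\theta/(2t^2)>\gamma$, a contradiction.
\end{proof}

Obtain $H$ by repeating every edge of $H^0$ exactly $\lceil r_0/\theta\rceil$ times, and put $r=r_0\lceil r_0/\theta\rceil$. Properties (1) and (2) follow. For (3), take a set of at least $2\theta N$ vertices in a disjoint union of copies. While at least $\theta N$ of them remain, they have density at least $\theta$ in some copy, so they contain an edge by Claim~\ref{claim:dense}. Delete the vertices of that edge and continue. This finds at least $\theta N/r_0$ disjoint edges, and therefore at least $N$ edges counted with multiplicity.
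\end{proof}

\section{Deferred Proofs}

We begin with the two lemmas about the graph $G$.

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Let $X^*\subseteq X$, $Y^*\subseteq Y$ and $V^*\subseteq V$ be the covers of the three layers given by Lemma~\ref{lem:hyper}. Then
\[
|X^*|\le\varepsilon_1N=\frac k4,\qquad 3|Y^*|\le3\varepsilon_2r_1N=\frac k4,\qquad |V^*|\le\varepsilon_3r_1r_2N=\frac kp\le\frac k4 .
\]
Choose $y_v\in v\cap Y^*$ for every bridge $v$, and $v_T\in T\cap V^*$ for every link $T$. Let $Z$ consist of the $k/4$ guards, the set $X^*$, all three copies of $Y^*$, and the bridges $v_T$. These are at most $k$ nodes. Since $|X|\ge k$, we can add nodes of $X$ until $|Z|=k$.

For (1), let $f$ fix $Z$. For every bridge $z\in Z$, choose a link $T$ with $v_T=z$ and map the port $(T,z,+)$ to $z$. Every member of $Z$ now has a non-bridge preimage. Each remaining node is mapped to a neighbor in $Z$:
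\begin{itemize}
\item a node of $X\cup Y^+\cup Y^-$ goes to its guard;
\item a node $y^0$ goes to a member of $y\cap X^*$;
\item a bridge $v$ goes to $y_v^0$, and a port $(T,v,s)$ goes to $y_v^s$;
\item a depot $(T,s)$ goes to $y_v^s$ for any $v\in T$.
\end{itemize}

For (2), pair the loads on $(T,v_T,+)$ and $(T,v_T,-)$, which are both adjacent to $v_T$. For each of the other $|T|-1$ bridges $v\in T$ and each sign $s$, pair the load on $(T,v,s)$ with one load on the depot $(T,s)$. These two loads have opposite signs and are both adjacent to $y_v^s$. This uses every load exactly once.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
Let $Z$ be the given set. It has at most $N/2$ nodes and at most $N/(8r_2)$ bridges. Call a bridge \emph{remote} if its distance from $Z$ is at least 3.

\begin{claim}\label{claim:remote}
At least $N$ links consist entirely of remote bridges.
\end{claim}
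\begin{proof}
We apply property (3) of Lemma~\ref{lem:hyper} to each layer in turn. Since $|X\setminus Z|\ge N/2\ge\varepsilon_1N$, at least $N$ elements $y\in Y$ satisfy $y\cap Z=\emptyset$. Discard those with a copy in $Z$, of which there are at most $N/2$. Also discard those belonging to a bridge in $Z$, of which there are at most $N/8$. The remaining set $Y'$ has size at least $N/4\ge\varepsilon_2|Y|$.

Hence at least $|Y|\ge N$ bridges are contained in $Y'$. Discard those adjacent to a port in $Z$. A port is adjacent to only one bridge, so the remaining set $V'$ has size at least $N/2\ge\varepsilon_3|V|$. Hence $V'$ contains at least $|V|\ge N$ links.

It remains to check that each $v\in V'$ is remote. The nodes within distance 2 of $v$ are its ports, the three copies of each $y\in v$, the nodes $x\in y$ for $y\in v$, and the bridges that intersect $v$, including $v$ itself. By the choice of $Y'$ and $V'$, none of these lies in $Z$.
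\end{proof}

For a sign $s$, let $G^s$ consist of $Y^s$, its guards, and all ports and depots of sign $s$. The sets $G^+$ and $G^-$ are disjoint. Every edge leaving $G^s$ joins a port to its bridge.

\begin{claim}\label{claim:port}
If a node $z\notin G^s$ is within distance 3 of the port $(T,v,s)$, then $z$ is within distance 2 of $v$.
\end{claim}
\begin{proof}
Follow a shortest path from the port to $z$, and consider the first step that leaves $G^s$. This step starts at a port. No two ports are adjacent, so it is the first or the third step of the path. If it is the first, it leads to $v$, and at most two steps remain. If it is the third, the path has the form $(T,v,s),\,y^s,\,(T',z,s),\,z$, where $z$ is a bridge and $y\in v\cap z$. Then $y^0$ is adjacent to both $v$ and $z$.
\end{proof}

Let $T$ consist of remote bridges, and let $z\in Z$. There is a sign $s$ with $z\notin G^s$. By Claim~\ref{claim:port}, $z$ is not within distance 3 of any port of $T$ of sign $s$. Thus $Z$ severs $T$, and Claim~\ref{claim:remote} finishes the proof.
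\end{proof}

Next we prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta_0=1/(4r_3\Gamma)$ and $\ell=(D+1)Dq$. Use the instance of Section~\ref{sec:points} with
\[
W=\max\bigl\{\lceil\ell/\delta\rceil,\;k^{\lceil1/\eta\rceil}\bigr\}.
\]
It is built in polynomial time, and $n\ge W$ gives $k\le n^\eta$. Every node holds at most $Dq$ loose points and at most $2r_3Wq$ points in total. Since $G$ has $O(k)$ nodes, there is a constant $c>0$, depending only on $\lambda$, with
\begin{equation}\label{eq:c}
cn/k<W/\Gamma .
\end{equation}

\begin{claim}\label{claim:complete}
If $\psi$ is satisfiable, the Yes case holds.
\end{claim}
\begin{proof}
Take $Z$ and $f$ from Lemma~\ref{lem:yes}. We open one center on each node of $Z$. There are at most $k/p=(q/p)(k/q)$ bridges in $Z$, and each holds all types $(h,h)$ with $h\le q/p$. So their centers can be chosen with at most $k/q$ of each type. Every other node of $Z$ holds neutral packets, from which we complete the selection to exactly $k/q$ centers of each type $(h,h)$.

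Assign each pair of loads to the center on its common neighbor, and assign all other points according to $f$. The cost is at most 1, and every center lies in its own cluster.

Each cluster $C$ draws on at most $D+1$ nodes, so it is the union of a balanced set and at most $\ell$ loose points. It also receives the $W$ neutral packets of some non-bridge node, so $|C|\ge Wq$. For every group $h$ we obtain
\[
\Bigl|\,|C\cap\Points^h|-\frac{|C|}q\Bigr|\le\ell\le\delta W\le\delta\frac{|C|}q ,
\]
which is \GF{} with no violation.
\end{proof}

\begin{claim}
If $\psi$ is unsatisfiable, the No case holds.
\end{claim}
\begin{proof}
Let $(S,\phi)$ have cost below 4, violation $\rho$, and at most $\lambda k/q$ centers of each color of the first attribute. Then $|S|\le\lambda k$. Only $q/p$ colors occur on bridges, so at most $\lambda k/p$ centers lie there. By Lemma~\ref{lem:no}, the nodes of $S$ sever at least $N$ links. At least $N/\Gamma$ of these have a common channel $i$.

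For a set of points $C$, let $\mu(C)$ be the number of its points with first color $2i-1$, minus the number with second color $2i-1$. Among the types in the instance, $(2i-1,2i)$ contributes $+1$, $(2i,2i-1)$ contributes $-1$, and all others contribute $0$. By \GF{}, every cluster $C$ satisfies
\begin{equation}\label{eq:mu}
\mu(C)\le\frac{2\delta}q|C|+2\rho .
\end{equation}

Fix a severed link $T$ of channel $i$. Let $S_T$ be the set of centers within distance 3 of a positive port of $T$, and let $U_T$ be the union of their clusters. All of $U_T$ lies on nodes of $B(T)$, so $|U_T|\le2r_3\Gamma Wq$.

The set $U_T$ contains every point on the positive ports of $T$. It therefore has at least $2W|T|$ points of type $(2i-1,2i)$. No other link of channel $i$ has a terminal in $B(T)$. So the points of type $(2i,2i-1)$ in $B(T)$ lie on the negative ports of $T$ or on the depot $(T,+)$. Since $T$ is severed, no center of $S_T$ reaches a negative port of $T$. Hence $U_T$ has at most $2W(|T|-1)$ points of this type, and $\mu(U_T)\ge2W$.

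Summing \eqref{eq:mu} over $S_T$ gives
\[
2W\le4\delta r_3\Gamma W+2\rho|S_T|\le W+2\rho|S_T| ,
\]
so $\rho|S_T|\ge W/2$. The sets $S_T$ for distinct links of channel $i$ are disjoint, because a shared center would make the links conflict. Summing over the severed links of channel $i$ gives $\rho|S|\ge NW/(2\Gamma)$. As $|S|\le N/2$, we conclude from \eqref{eq:c} that $\rho\ge W/\Gamma>cn/k$.
\end{proof}

The two claims give the required reduction from 3SAT.
\end{proof}

We turn to the matching upper bound.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $S$ be the centers returned by the \DS{} algorithm. The \DS{} optimum is at most $R^*$, so every point is within $\alpha_{\DS}R^*$ of $S$. For a radius $R$, take a variable $x_{ij}\ge0$ for each $i\in S$ and $j\in\Points$ with $d(i,j)\le R$, and impose for all $i,j,h$
\begin{equation}\label{eq:lp}
\sum_ix_{ij}=1,\qquad \sum_jx_{ij}\ge1,\qquad \beta_h\sum_jx_{ij}\le\sum_{j\in\Points^h}x_{ij}\le\alpha_h\sum_jx_{ij}.
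\end{equation}

\begin{claim}
System \eqref{eq:lp} is feasible for $R=(1+\alpha_{\DS})R^*$.
\end{claim}
\begin{proof}
Consider each cluster $C$ of an optimal \GFDS{} solution. If $C$ contains $t\ge1$ points of $S$, assign a $1/t$ share of every point of $C$ to each of them. These distances are at most $2R^*\le R$, and each of the $t$ centers receives $|C|/t\ge1$. If $C\cap S=\emptyset$, assign all of $C$ to the member of $S$ nearest to its optimal center. These distances are at most $R$. Every member of $S$ lies in some optimal cluster, so the second constraint holds. The third holds because each center receives a non-negative combination of fair clusters.
\end{proof}

Find the smallest pairwise distance $R$ for which \eqref{eq:lp} has a solution $x^*$, and put $t_i=\sum_jx^*_{ij}$. Consider the polytope of all $x\ge0$ satisfying the following point equations, size bounds and group equations:
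\[
\sum_ix_{ij}=1,\qquad \lfloor t_i\rfloor\le\sum_jx_{ij}\le\lceil t_i\rceil,\qquad \sum_{j\in\Points^h}x_{ij}=\sum_{j\in\Points^h}x^*_{ij}.
\]
While a group equation remains, compute a vertex, permanently fix its integral coordinates, and delete a group equation with at most $4\Delta$ fractional variables.

\begin{claim}
Such an equation always exists.
\end{claim}
\begin{proof}
Suppose that every remaining group equation has more than $4\Delta$ fractional variables. Let $F$ be the number of fractional variables, and $F_i$ the number at center $i$. At a vertex, at least $F$ tight constraints involve fractional variables. A point equation or tight size bound has an integer right-hand side, so it involves either none of them or at least two. Thus at most $F/2$ point equations count.

Let center $i$ have $g_i$ remaining group equations, and count its size bounds as one constraint. If $g_i=0$, the center contributes at most $F_i/2$ constraints. If $g_i\ge1$, then $4\Delta g_i<\Delta F_i$, since each variable occurs in at most $\Delta$ group equations. The center then contributes at most $1+g_i\le2g_i<F_i/2$ constraints. Some $g_i$ is positive, so the total is below $F$, a contradiction.
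\end{proof}

After the last deletion, only bipartite degree constraints with integer bounds remain. This system is feasible and totally unimodular, so we can compute an integral solution. In it, center $i$ receives at least $\lfloor t_i\rfloor\ge1$ points and is therefore active. Each cluster size differs from its value under $x^*$ by less than 1. Each group count differs by at most $4\Delta$, since at most that many of its variables were unfixed when its equation was deleted. The violation is thus at most $4\Delta+1$, and the cost is at most $R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
\DS{} has a 3-approximation \cite{nguyen}, so Theorem~\ref{thm:alg} gives the factor 4 with violation 9. For \GF{} alone, run the same proof with the centers of the unconstrained 2-approximation \cite{gonzalez} and with an optimal \GF{} solution. This gives the factor 3 of \cite{harb} with violation 9. Finally, an algorithm for \GFDS{} with a factor below 4 and violation at most $cn/k$ would distinguish the two cases of Theorem~\ref{thm:main}.
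\end{proof}

It remains to prove the result for one attribute.

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Given $\psi$, build $G$ with $\lambda=1$. Put $\delta=1/(8pr_3)$ and $c=\delta/2$. The colors are red and blue, with target proportions $1/p$ and $1-1/p$. The \GF{} bounds are $1\pm\delta$ times these proportions, and the quotas are exactly $k/p$ red and $k-k/p$ blue centers. A packet now consists of one red and $p-1$ blue points.

Put $\ell=(D+1)Dp$ and $W_0=\max\{k,\ell/\delta\}$. The base instance $I_0$ has $W_0$ packets on every non-bridge node. For each bridge $v$ it also has one split packet of loose points, with the red point on $v$ and the blue points on one neighbor $y^0$. Let $W$ be the number of points of $I_0$.

For a link $T$, form the instance $I_T$ from $I_0$ by loading $T$ alone. A positive load is $W$ red points, and a negative load is $(p-1)W$ blue points. The population of $I_T$ has exactly the target proportions, and its size is
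\[
n=W+(2|T|-1)pW\le2r_3pW .
\]
Each terminal already holds at least $k$ points of each color in $I_0$. So a duplicate-blind rule selects centers on the same node set $Z_0$ in $I_0$ and in every $I_T$.

\begin{claim}\label{claim:b1}
If $\psi$ is satisfiable, every $I_T$ has $R^*\le1$.
\end{claim}
\begin{proof}
Take $Z$ and $f$ from Lemma~\ref{lem:yes}. Open the red point on each of the at most $k/p$ bridges of $Z$, and complete the quotas with one center on each other node of $Z$. Assign the points as in Claim~\ref{claim:complete}. A pair of loads has the target proportions. So every cluster consists of at most $\ell$ loose points and a set with the target proportions that has at least $W_0$ points of each color. Each color count therefore differs from its target by at most $\ell\le\delta W_0$, which is at most $\delta$ times that target.
\end{proof}

\begin{claim}\label{claim:b2}
If $Z_0$ severs $T$, every assignment of $I_T$ to the selected centers with cost below 4 has violation $\rho\ge\delta n/k$.
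\end{claim}
\begin{proof}
Let $\mu(C)$ be $p-1$ times the number of red points of $C$, minus the number of its blue points. The upper bound on red points gives $\mu(C)\le\delta|C|+p\rho$ for every cluster $C$.

Let $U$ be the union of the clusters whose centers are within distance 3 of a positive port of $T$. It contains the $|T|$ positive loads on those ports. Since $T$ is severed, it contains no point on a negative port of $T$. Its blue points therefore come from the $|T|-1$ loads on $(T,+)$ or from the $W$ points of $I_0$. As $p\ge4$, we get $\mu(U)\ge(p-1)W-W\ge pW/2$.

On the other hand, $\mu(U)\le\delta n+p\rho k\le pW/4+p\rho k$. Hence $\rho\ge W/(4k)\ge\delta n/k$.
\end{proof}

Suppose that some duplicate-blind rule has no instance of the kind stated in the theorem. If $\psi$ is satisfiable, Claims~\ref{claim:b1} and~\ref{claim:b2} show that $Z_0$ severs no link. Now let $\psi$ be unsatisfiable. Bridges hold only red points, so $Z_0$ has at most $k$ nodes and at most $k/p$ bridges. By Lemma~\ref{lem:no} it severs a link. Running the rule on $I_0$ and testing every link thus decides 3SAT in polynomial time.
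\end{proof}

\end{document}
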